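\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{condition}{Condition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Sharp Normal Approximation for\\[1mm] Patterns in Spatio-Temporal Extremes}
\vskip 5mm
Claude. Autonomous unpublished manuscript
\vskip 6mm
{\large\bf Abstract}
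\end{center}
Clusters of extreme events in environmental data are often summarized by the relative frequencies of their sizes and of the patterns within them. Oesting and Huser showed that such ratio estimators are asymptotically normal for regularly varying functional time series with strong mixing coefficients of order $h^{-\delta}$, $\delta>2$, under an anti-clustering condition and a restriction on the threshold. We determine the exact worst-case order of the error of this approximation from the mixing rate alone. If the conditioning event has probability $q$ and the variance does not degenerate, the Kolmogorov distance to the normal law is at most a constant times $(nq^{(\delta+1)/(\delta-1)})^{-1/2}$, for every sample size $n$ and every threshold. For $1<\delta<2$, the exponent $-1/2$ becomes $-(\delta-1)/2$. Neither regular variation nor anti-clustering is needed, so asymptotically independent series are covered. Regularly varying examples show that both rates are attained and that the resulting range of thresholds cannot be enlarged. For short clusters, and in particular for max-stable series with $\delta\geq4$, the bound improves to $(nq)^{-1/2}$. We also give confidence intervals that require no knowledge of the rate.

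\section{Introduction}

Heat waves, storms and episodes of high sea temperature extend over space and persist in time. To describe how they evolve, \citet{OH} view the data as a time series of spatial fields. They estimate the distribution of cluster sizes, and of ordinal patterns in the magnitude, extent and location of an event, by ratios of two counts of rare events. Their main inferential result, Proposition~5.1, states that these ratios are asymptotically normal. Two difficulties arise in its use: (i) it assumes regular variation, a positive limit measure for the conditioning event and an anti-clustering condition, all of which are hard to check; and (ii) it gives no error bound, although even a long record may contain few clusters.

Difficulty (i) is shared by much of the earlier work. The assumptions go back to \citet{DM} and, in the form used here, to \citet{OS}. The general theory of \citet{DR} and \citet{DN} uses absolute regularity together with conditions on the extremes within a block. Mixing has been avoided for particular models, such as univariate max-stable series \citep{OR} and linear series with long memory \citep{SOS}. These are limit theorems without bounds on the error of the normal approximation.

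Concerning (ii), there is a large literature on Berry--Esseen bounds for a fixed stationary sequence. Under polynomial strong mixing, \citet{Tik} and \citet{DMR} obtain rates slower than $n^{-1/2}$. The rate $n^{-1/2}$ has been established for Markov chains \citep{Bol}, under uniform mixing \citep{Rio96} and for functions of independent innovations \citep{Jir16,Jir26}. For extremes, however, the long-run variance tends to zero, and the dependence of the bound on this variance is what matters. The closest result that we know of is due to \citet{Haf}. It allows slowly growing variances, but its version for bounded polynomially mixing arrays assumes in addition that some uniform mixing coefficient is below $1/2$, and it gives the optimal power only in the limit of fast mixing.

In this paper, we assume only a polynomial strong mixing rate and answer three questions:
\begin{itemize}
\item[(Q1)] How far can the law of the ratio estimator be from the normal law?
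\item[(Q2)] For which thresholds does the mixing rate guarantee asymptotic normality?
\item[(Q3)] Which additional condition restores the accuracy known from independent data?
\end{itemize}
Section~\ref{sec:setting} introduces the estimators. Section~\ref{sec:main} contains the error bound and its consequences. Section~\ref{sec:lower} shows that the answers to (Q1) and (Q2) are optimal, and Section~\ref{sec:ci} provides confidence intervals. Section~\ref{sec:conclusion} lists open questions. The proofs are collected in the Supplementary Material.

\section{Ratio estimators for mixing functional time series}\label{sec:setting}

Let $\calS\subset\RR^d$ be compact, and let $\{\bm X_t\}_{t\in\ZZ}$ be a strictly stationary time series in the space $C_+(\calS)$ of nonnegative continuous functions. Its strong mixing coefficient $\alpha_h$ is the supremum of $|\PP(B\cap B')-\PP(B)\PP(B')|$ over $B\in\sigma(\bm X_t,t\leq0)$ and $B'\in\sigma(\bm X_t,t\geq h)$.

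\begin{condition}[P]
There are $a>0$ and $\delta>1$, $\delta\neq2$, such that $\alpha_h\leq ah^{-\delta}$ for all $h\geq1$. We write $\gamma=\min\{1,\delta-1\}$.
\end{condition}

Fix $\ell\geq0$, measurable sets $A,A_0\subset C_+(\calS)^{\ell+2}$ and a threshold $u>0$. For example, $A_0$ may describe a cluster of size $\ell$, and $A$ such a cluster with a given ordinal pattern. Put
$$I_t=\one\{(\bm X_i)_{i=t-1}^{t+\ell}\in uA\},\qquad J_t=\one\{(\bm X_i)_{i=t-1}^{t+\ell}\in uA_0\},$$
and let $p=\PP(\|\bm X_0\|_\infty>u)$ and $q=\EE J_0>0$. With $n$ denoting the number of observed windows, the estimator of $R=\EE I_0/q$ is
$$\widehat R_n=\frac{\sum_{t=1}^nI_t}{\sum_{t=1}^nJ_t},$$
set to zero if the denominator vanishes. The variables $\xi_t=I_t-RJ_t$ are centered and have the long-run variance $v=\sum_{h\in\ZZ}\EE(\xi_0\xi_h)$. For $v>0$, we study
$$\Delta_n=\sup_{x\in\RR}\Big|\PP\Big(q\sqrt{n/v}\,(\widehat R_n-R)\leq x\Big)-\Phi(x)\Big|,$$
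where $\Phi$ is the standard normal distribution function. When $u=u_n$, we write $p_n,q_n,v_n,R_n$.

For comparison, we recall Proposition~5.1 of \citet{OH}. There the series is regularly varying with exponent measure $\mu$, and $A,A_0$ are continuity sets bounded away from zero with $\mu(A_0)>0$. Their Condition~(M) asks for $u_n,r_n\to\infty$ with $np_n\to\infty$, $r_np_n\to0$, $\sum_{h\geq r_n}\alpha_h=o(p_n)$ and
$$\lim_{k\to\infty}\limsup_{n\to\infty}\sum_{h=k}^{r_n}\PP(\|\bm X_h\|_\infty>\varepsilon u_n\mid\|\bm X_0\|_\infty>\varepsilon u_n)=0,\qquad\varepsilon>0.$$
They further assume (P) with $\delta>2$, the growth condition
\begin{equation}\label{eq:old}
n^{\delta/(\delta+4)}p_n\to\infty,
\end{equation}
and $\sqrt{np_n}\{R_n-\mu(A)/\mu(A_0)\}\to0$. The conclusion is that $\sqrt{np_n}\{\widehat R_n-\mu(A)/\mu(A_0)\}$ has a centered normal limit.

\section{Accuracy of the normal approximation}\label{sec:main}

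\subsection{A bound for all thresholds}

The bound involves two quantities. The first is the effective sample size
\begin{equation}\label{eq:K}
K_n=n\,v^{(\delta+1)/(\delta-1)}.
\end{equation}
It has the following meaning. Condition (P) allows clusters of length $v^{-1/(\delta-1)}$ to carry a fixed share of the variance, and $K_n$ is then the order of their number in the sample.

The second quantity uses information on clustering when such information is available. Let $E_t=\{I_t+J_t>0\}$. Let $\bar\alpha_h=\alpha_{h-\ell-1}$ for $h\geq\ell+2$ and $\bar\alpha_h=1$ otherwise, and put $\kappa_h=\min\{\bar\alpha_h,\PP(E_0\cap E_h)+q^2\}$. Define
\begin{equation}\label{eq:rho}
\Lambda_n=\frac1v\sum_{h=0}^\infty\kappa_h\min\Big\{1,\frac{h+1}{\sqrt{nv}}\Big\},\qquad
\rho_n=\begin{cases}\min\{K_n^{-1/2},\Lambda_n\},&\delta>2,\\ K_n^{-(\delta-1)/2},&1<\delta<2.\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
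Assume Condition (P) and let $\bar R>0$. There is a constant $C$, depending only on $a$, $\delta$, $\ell$ and $\bar R$, such that
$$\Delta_n\leq C\rho_n$$
for all $n\in\NN$, all $u>0$ and all measurable $A,A_0$ with $q>0$, $v>0$ and $R\leq\bar R$.
\end{thm}

For cluster sizes and patterns we have $A\subset A_0$ and may take $\bar R=1$. Centering at a limit $R_\infty$ instead of $R$ adds at most $q\sqrt{n/v}\,|R-R_\infty|$ to the bound. For a fixed threshold and $\delta>2$, the bound is of order $n^{-1/2}$. Our concern is its behavior as $v\to0$.

\subsection{Asymptotic normality without anti-clustering}

The following consequence is immediate.

\begin{cor}\label{cor:clt}
Assume Condition (P), $\sup_nR_n<\infty$ and $\liminf_nv_n/q_n>0$. Then
$$\Delta_n=O\Big\{\big(nq_n^{(\delta+1)/(\delta-1)}\big)^{-\gamma/2}\Big\}.$$
In particular, the estimator is asymptotically normal if
\begin{equation}\label{eq:new}
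n^{(\delta-1)/(\delta+1)}q_n\to\infty.
\end{equation}
\end{cor}

When $q_n\asymp p_n$, condition \eqref{eq:new} requires $np_n\gg n^{2/(\delta+1)}$, whereas \eqref{eq:old} requires $np_n\gg n^{4/(\delta+4)}$. The former is strictly weaker for every $\delta>2$, even though Condition~(M) has been dropped.

\begin{rem}
The corollary allows $q_n=o(p_n)$. This is the situation for clusters of size at least two in an asymptotically independent series, a case that \citet{OH} leave for future work. The existence of a limit of $R_n$ and the size of the bias remain properties of the particular model.
\end{rem}

\begin{rem}\label{rem:contains}
Theorem~\ref{thm:main} implies Proposition~5.1 of \citet{OH} when the limit there is non-degenerate, and the degenerate case follows from Chebyshev's inequality. In the non-degenerate case, their assumptions yield the rate $\Delta_n=o\big(n^{-(\delta-2)/\{(\delta-1)(\delta+4)\}}\big)$.
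\end{rem}

\subsection{Short clusters and max-stable series}

The term $\Lambda_n$ answers (Q3).

\begin{cor}\label{cor:short}
Assume Condition (P) with $\delta\geq4$, $\sup_nR_n<\infty$ and $\liminf_nv_n/q_n>0$. Suppose that
\begin{equation}\label{eq:short}
\PP(E_0\cap E_h)\leq\chi_hq_n+Cq_n^2,\quad h\geq0,\qquad\text{where }\sum\nolimits_h(h+1)\chi_h<\infty,
\end{equation}
with $\chi_h$ and $C$ independent of $n$. Then $\Delta_n=O\{(nq_n)^{-1/2}\}$. Condition \eqref{eq:short} holds automatically if the series is max-stable with Fr\'echet margins, $A$ and $A_0$ are bounded away from zero, $u_n\to\infty$ and $q_n\asymp p_n$.
\end{cor}

\section{Optimality of the rate and of the threshold range}\label{sec:lower}

Corollary~\ref{cor:clt} cannot be improved, even for a single regularly varying series whose ratio $R$ equals its limit at every threshold.

\begin{thm}\label{thm:lower}
Let $\delta>1$, $\delta\neq2$, and let $\calS$ have at least two points. Let $\bar p_n\to0$ with $n\bar p_n\to\infty$, and put $\bar K_n=n\bar p_n^{(\delta+1)/(\delta-1)}$. There exist a regularly varying series satisfying (P) and continuity sets $A,A_0$ bounded away from zero with the following properties. We have $\mu(A)=\mu(A_0)>0$ and $R=1$ for all $u$. For $u_n=1/\bar p_n$ and some $c>0$, along a subsequence,
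$$p_n\asymp q_n\asymp v_n\asymp\bar p_n\qquad\text{and}\qquad\Delta_n\geq c\min\{1,\bar K_n^{-\gamma/2}\}.$$
If $\bar K_n\not\to\infty$, the subsequence can be chosen so that $\Delta_n$ stays bounded away from zero.
\end{thm}

Thus \eqref{eq:new} is necessary and sufficient for $\Delta_n\to0$ to hold for all series that satisfy (P) and have non-degenerate variance. The examples contain rare long clusters and are not required to satisfy Condition~(M).

\section{Inference without knowledge of the rate}\label{sec:ci}

Without anti-clustering, even the order of $v_n$ is unknown. Studentizing with a fixed number of blocks, as in \citet{IM}, avoids this problem. Fix $b\geq2$ and compute the estimator on each of $b$ consecutive groups of $\lfloor n/b\rfloor$ windows. Let $\widetilde R_n$ and $\widehat s_n^{\,2}$ be the sample mean and the sample variance (with divisor $b-1$) of these estimates.

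\begin{prop}\label{prop:t}
If Condition (P) holds, $\sup_nR_n<\infty$ and $\rho_n\to0$, then $\sqrt b\,(\widetilde R_n-R_n)/\widehat s_n$ converges in distribution to Student's law with $b-1$ degrees of freedom.
\end{prop}

The resulting confidence interval for $R_n$ has the same form under asymptotic dependence and asymptotic independence.

\section{Conclusion}\label{sec:conclusion}

Under polynomial strong mixing, the worst-case error of the normal approximation for ratio estimators of extremal patterns is of exact order $\min\{1,K_n^{-\gamma/2}\}$. Assumptions on the tail are needed only to identify a limit of the target and to control the bias, while assumptions on clustering improve the rate.

We have not determined the exact rate for $\delta=2$, where the theorem applies with any smaller exponent. The exact worst-case rate within the class defined by Condition~(M) also remains open, as does the accuracy of the multiplier block bootstrap.

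\newpage
\appendix
\section*{Supplementary Material}

\section{Bounded sums with small variance}\label{app:sums}

For complex random variables, write $\Cov(U,V)=\EE(UV)-\EE U\EE V$. The \emph{covariance inequality} states that $|\Cov(U,V)|\leq16\alpha\|U\|_\infty\|V\|_\infty$, where $\alpha$ is the mixing coefficient between $U$ and $V$.

In this section, $\{\eta_t\}$ is a real, centered, strictly stationary sequence with $|\eta_t|\leq1$, mixing coefficients at most $a(h+1)^{-\delta}$ and long-run variance $v>0$. As before, $\delta>1$ and $\delta\neq2$. We are given numbers $0\leq\kappa_h\leq a(h+1)^{-\delta}$ such that
\begin{equation}\label{eq:C}
|\Cov(U,V)|\leq a\kappa_h,\qquad h\geq0,
\end{equation}
whenever $U$ is a function of $(\eta_t)_{t\leq0}$ with $|U|\leq|\eta_0|$ and $V$ is a function of $(\eta_t)_{t\geq h}$ with $|V|\leq|\eta_h|$. Put
$$S_k=\sum_{t=1}^k\eta_t,\qquad\phi_k(s)=\EE e^{\ii sS_k},\qquad\sigma=\sqrt{nv},\qquad\Theta=\sum_{h\geq0}\kappa_h,$$
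and define $K_n,\Lambda_n,\rho_n$ by \eqref{eq:K} and \eqref{eq:rho}. Positive constants $c,C$ depend only on $a$, $\delta$ and the auxiliary exponents that appear in the statements.

\begin{prop}\label{prop:sum}
We have $\sup_x|\PP(S_n\leq x\sigma)-\Phi(x)|\leq C\rho_n$.
\end{prop}

By \eqref{eq:C}, $v\leq C\Theta\leq C$. Dividing $\eta_t$ by a constant changes $\rho_n$ by a bounded factor, so we assume $v\leq1$.

The proof has three parts. We first approximate $\phi_k$ with an error that depends correctly on $v$ but grows with $k$. We then turn this into an error that decays with $k$. Finally, we treat the highest frequencies by averaging over shifted samples.

\subsection*{A maximal inequality}

The next lemma resembles the Fuk--Nagaev inequality of \citet[Chapter~6]{Rio17}, but involves true second moments rather than sums of absolute covariances. Its proof adapts the classical arguments of Ottaviani and Hoffmann-J{\o}rgensen.

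\begin{lem}\label{lem:max}
Let $T_0=0,T_1,T_2,\ldots$ be complex random variables with $|T_j-T_{j-1}|\leq1$ and $|T_j-T_i|=f_{j-i}(\eta_{i+1},\ldots,\eta_j)$ for $i<j$, where the $f_k$ are measurable. Put $W_b=\max_{j\leq b}\EE|T_j|^2$. For $r,b\in\NN$ and $x>0$,
$$\PP\Big(\max_{j\leq b}|T_j|>x\Big)\leq C\{(W_b/x^2)^r+bx^{-\delta-1}\}.$$
Consequently, $\|T_j\|_\varpi\leq C(W_b^{1/2}+b^{1/(\delta+1)})$ for $j\leq b$ and $2<\varpi<\delta+1$.
\end{lem}

\begin{proof}
Let $M=\max_{j\leq b}|T_j|$, $F(x)=\PP(M>x)$ and $g\in\NN$. For $1\leq i\leq b/g$, let $B_i$ be the event that $ig$ is the first multiple of $g$ at which $|T|>3g$. These events are disjoint, and
$$\{M>4g\}\subset\bigcup\nolimits_iB_i\subset\{M>3g\}.$$
Put $i'=\min\{b,(i+1)g\}$. On $B_i$ we have $|T_{i'}|>2g$ and $\max_{j\leq i'}|T_j|\leq5g$. Consider the events
$$B_i'=\{|T_b-T_{i'}|>g\},\qquad B_i''=\Big\{\max_{i'\leq j\leq b}|T_j-T_{i'}|>3g\Big\}.$$
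Each is either empty or separated from $B_i$ by a lag of at least $g$. Moreover, $B_i\setminus B_i'\subset\{|T_b|>g\}$ and $\{M>8g\}\subset\bigcup_i(B_i\cap B_i'')$. Mixing, stationarity and Chebyshev's inequality give
$$F(4g)\leq2W_b/g^2+abg^{-\delta-1},\qquad F(8g)\leq F(3g)^2+abg^{-\delta-1}.$$
The assertion is trivial for $x<16$. Otherwise take $g=\lfloor x/8\rfloor\geq x/16$. The first inequality proves the case $r=1$. Since $F\leq1$, the second leads from $r$ to $2r$, and the assertion for one value of $r$ implies it for smaller values. The moment bound follows by integration with $2r\geq\delta+1$.
\end{proof}

\subsection*{A first approximation of the characteristic function}

\begin{lem}\label{lem:crude}
Suppose that $\rho\geq\max\{\Lambda_n,1/\sigma\}$, or that $\delta>2$ and $\rho\geq K_n^{-1/2}$. Then there is a constant $C_0\geq1$ such that, for all $k\geq0$ and $0<\tau\leq1/\rho$,
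\begin{equation}\label{eq:H}
|\phi_k(\tau/\sigma)-e^{-k\tau^2/(2n)}|\leq C_0\rho(1+\tau)(k\tau^2/n+\rho\tau).
\end{equation}
\end{lem}

\begin{proof}
Let $s=\tau/\sigma$, $b\in\NN$ and $H(b)=\sum_{h\geq1}\min\{h,b\}\kappa_h$. We begin with an analogue of the inequality of \citet{New}. For $j\leq b$, write
\begin{align*}
e^{\ii sS_i}-1&=\sum_{l=1}^i\big(e^{\ii sS_l}-e^{\ii sS_{l-1}}\big),\\
e^{\ii s(S_{i+j}-S_i)}-1&=\sum_{l=i+1}^{i+j}\big(e^{\ii s(S_{i+j}-S_{l-1})}-e^{\ii s(S_{i+j}-S_l)}\big).
\end{align*}
In both sums, the $l$th term is bounded by $s|\eta_l|$. It depends on $(\eta_t)_{t\leq l}$ in the first sum and on $(\eta_t)_{t\geq l}$ in the second. At most $\min\{h,b\}$ pairs of terms are at lag $h$, so \eqref{eq:C} gives $|\phi_{i+j}(s)-\phi_i(s)\phi_j(s)|\leq Cs^2H(b)$. Also, $|\EE S_j^2-jv|\leq CH(b)$.

Put $D_j=|\phi_j(s)-1+s^2\EE S_j^2/2|$. Splitting $\{1,\ldots,k\}$ into at most $k/b+1$ blocks of length at most $b$, we obtain
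\begin{equation}\label{eq:blocks}
|\phi_k(s)-e^{-kvs^2/2}|\leq C(k/b+1)\Big\{s^2H(b)+(bvs^2)^2+\max_{j\leq b}D_j\Big\}.
\end{equation}

\emph{First case: $\rho\geq\max\{\Lambda_n,1/\sigma\}$.} Here $s\leq1$. Take $b=\lceil1/s\rceil\leq2/s$ and put $G=\sum_{h\geq0}\min\{h+1,b\}\kappa_h$. Then $H(b)\leq G$ and $v\leq C\Theta\leq CG$.

As in \citet{DL}, split a product of three or four of the $\eta_t$ at the largest gap $h$ between consecutive ordered indices. By \eqref{eq:C}, a third moment is at most $a\kappa_h$ in modulus. A fourth moment is at most $a\kappa_h+|\EE\eta_{i_1}\eta_{i_2}|\,|\EE\eta_{i_3}\eta_{i_4}|$. There are $O(b(h+1))$ triples and $O(b(h+1)^2)$ quadruples in $\{1,\ldots,b\}$ with largest gap $h<b$. Hence, for $j\leq b$,
$$|\EE S_j^3|\leq CbG,\qquad\EE S_j^4\leq C(b^2G+b^2\Theta^2)\leq Cb^2G.$$
By Taylor's formula, $D_j\leq Cs^2G$. The other two terms in braces in \eqref{eq:blocks} obey the same bound, so \eqref{eq:blocks} is at most $C(ks^2+s)sG$. Since $sG\leq2(1+\tau)v\Lambda_n$ and $vs\leq\rho\tau$, \eqref{eq:H} follows.

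\emph{Second case: $\delta>2$ and $\rho\geq K_n^{-1/2}$.} Put
$$m=v^{-1/(\delta-1)}\geq1,\qquad L=m^{\delta+1},\qquad\beta=ms=\tau K_n^{-1/2}\leq1,\qquad b=\lceil L/\beta\rceil.$$
Then $Lv=m^2$, $\beta\leq bvs^2\leq2\beta$ and $bs^{\delta+1}\leq2\beta^\delta$. We show that each term in braces in \eqref{eq:blocks} is $O(\beta^2)$. This gives the bound $C\beta(kvs^2+\beta)$, and hence \eqref{eq:H}. As $H(b)\leq C$ and $s\leq\beta$, only $D_j$ needs attention. By Taylor's formula,
$$D_j\leq s^3|\EE S_j^3|+\EE\min\{|sS_j|^3,|sS_j|^4\}.$$

For $j\leq b$ we have $\EE S_j^2\leq bv+C\leq Cbv$. Lemma~\ref{lem:max} with $r=3$ gives $\PP(s|S_j|>y)\leq C(\beta^3y^{-6}+\beta^\delta y^{-\delta-1})$. Therefore
$$\EE\min\{|sS_j|^3,|sS_j|^4\}\leq\beta^2+C\int_{\sqrt\beta}^\infty(\beta^3y^{-3}+\beta^\delta y^{1-\delta})\dd y\leq C\beta^2.$$

For the third moment, put $\mu_3=\sum_{i,i'\in\ZZ}\EE(\eta_0\eta_i\eta_{i'})$. The series converges absolutely by the largest-gap bound. In $\EE S_j^3$, the term $(i,i')$ occurs $(j-\operatorname{diam}\{0,i,i'\})_+$ times, and this diameter is at most twice the largest gap. With $\chi=3/(\delta+1)<1$, we get for all $j\geq1$
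$$|\EE S_j^3-j\mu_3|\leq C\sum_{h\geq1}h^{1-\delta}\min\{h,j\}\leq Cj^\chi\sum_{h\geq1}h^{2-\delta-\chi}\leq Cj^\chi,$$
because $\delta+\chi>3$ for $\delta>2$. At $j=\lceil L\rceil$ we have $j^\chi\leq Cm^3$, and Lemma~\ref{lem:max} gives $\EE|S_j|^3\leq Cm^3$. Thus $|\mu_3|\leq Cm^3/L=Cvm$. Since also $b^\chi\leq bL^{\chi-1}=bvm$, we conclude that $s^3|\EE S_j^3|\leq Cs^3bvm\leq C\beta^2$ for $j\leq b$.
\end{proof}

\subsection*{Improving the first approximation}

Fix a frequency $s$. Write $Z_{i,j}=e^{\ii s(S_j-S_i)}$ and $\phi_k=\phi_k(s)$, and define
$$\psi_k=\sup|\EE(UZ_{0,k}V)|,$$
where $U$ is a function of $(\eta_t)_{t\leq0}$, $V$ is a function of $(\eta_t)_{t>k}$, and $|U|,|V|\leq1$. Then $\psi_k$ is nonincreasing and $|\phi_k|\leq\psi_k\leq1$.

Deleting blocks from the exponential is an idea of \citet{Tik}. Below we average over the position of the deleted block, so that a bounded number of deletions suffices. The doubling argument in part (c) is in the spirit of \citet{Ibr}.

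\begin{lem}\label{lem:amp}
Let $r\in\NN$ and $\nu>0$. There are $\varepsilon_0,C>0$ with the following property. Suppose that $0<\varepsilon\leq\varepsilon_0$, $0<\lambda\leq\varepsilon^2$ and
\begin{equation}\label{eq:input}
|\phi_k-e^{-\lambda k}|\leq\varepsilon(1+\lambda k),\qquad k\geq0.
\end{equation}
Then, for all $k\geq1$ and $N=\lambda k$,
\begin{itemize}
\item[(a)] $\psi_k\leq C(N^{-r/2}+\lambda^\delta)$,
\item[(b)] $|\phi_k-e^{-N}|\leq C(\varepsilon/N+\lambda^\delta)$,
\item[(c)] $\sum_{j=0}^k|\phi_j|^2\leq Ck^\nu/\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $r\geq\max\{4,2\delta/(\delta-1)\}$ and $\varepsilon_0\leq1/8$.

\emph{A factorization.} Let $\theta\in[\varepsilon,1/8]$ and $d=\lceil\theta/\lambda\rceil$. From $\lambda\leq\varepsilon^2$ and \eqref{eq:input},
\begin{equation}\label{eq:gap}
\lambda d\leq2\theta,\qquad|1-\phi_d|\leq4\theta\leq1/2,\qquad d^{-\delta}\leq(\lambda/\theta)^\delta\leq\theta.
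\end{equation}
The variables $z_j=Z_{(j-1)d,jd}$ thus satisfy $\EE|z_j-1|^2\leq8\theta$.

Let $N\geq2r+2$, so that $k/d\geq8r+8$, and put $J=\lceil k/(4rd)\rceil\geq N/(8r\theta)$. At least $k/(2d)-2\geq r(J+1)$ indices $j$ satisfy $k/4\leq(j-1)d<jd\leq3k/4$. Among them choose, from left to right, sets $\mathcal J_1,\ldots,\mathcal J_r$ of $J$ consecutive indices, with an unused index between successive sets. Define
$$Q_i=\frac1{J\overline{\phi_d}}\sum_{j\in\mathcal J_i}\overline{z_j},\qquad P_0=1,\qquad P_i=\prod_{l=1}^i(1-Q_l).$$
Then $\EE Q_i=1$ and $|Q_i|\leq2$. The covariance inequality yields
$$\EE|Q_i-1|^2\leq\frac CJ\Big\{\theta+\sum_{l\geq1}(ld)^{-\delta}\Big\}\leq\frac{C\theta^2}N,\qquad\EE|P_r|\leq C(\theta N^{-r/2}+d^{-\delta}).$$
Multiply the identity $1=\sum_{i=1}^rP_{i-1}Q_i+P_r$ by $UZ_{0,k}V$. For $j\in\mathcal J_i$,
$$UZ_{0,k}VP_{i-1}\overline{z_j}=(UP_{i-1}Z_{0,(j-1)d})\,(Z_{jd,k}V).$$
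The two factors are separated by a lag of at least $d$, so the expectation factorizes up to $O(d^{-\delta})$. The mean of the second factor is at most $\Psi=\psi_{\lceil k/4\rceil}$ in modulus. For $i\geq2$, that of the first is at most $3^r\EE|1-Q_1|$. Hence
\begin{multline}\label{eq:cut}
\Big|\EE(UZ_{0,k}V)-\frac1{J\overline{\phi_d}}\sum_{j\in\mathcal J_1}\EE(UZ_{0,(j-1)d})\EE(Z_{jd,k}V)\Big|\\
\leq C\{\theta N^{-1/2}\Psi+\theta N^{-r/2}+(\lambda/\theta)^\delta\}.
\end{multline}

\emph{Part (a).} Put $B_k=N^{-r/2}+\lambda^\delta$. Taking $\theta=1/8$ in \eqref{eq:cut} gives
\begin{equation}\label{eq:rec}
\psi_k\leq C_1\{\Psi(\Psi+N^{-1/2})+B_k\},\qquad N\geq2r+2.
\end{equation}
To start an induction, let $N\geq1$ and take $\theta=\varepsilon$, so that $k\geq2d$. Deleting the first and last $d$ summands from the exponent of $Z_{0,k}$ costs $O(\sqrt\varepsilon)$ in $L^1$. Two applications of the covariance inequality then give
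$$\psi_k\leq|\phi_{k-2d}|+C\sqrt\varepsilon\leq2e^{-N}+C_2\sqrt\varepsilon(1+N).$$
Choose $M\geq\max\{1,2C_1\}$ with $4e^{-x}\leq Mx^{-r/2}$ for all $x>0$. Next choose $N_0\geq2r+2$ large, and then $\varepsilon_0$ small, so that
$$4^rC_1(MB_k+N^{-1/2})\leq\tfrac12\quad\text{for }N\geq N_0,\qquad C_2\sqrt{\varepsilon_0}(1+N_0)\leq\tfrac12N_0^{-r/2}.$$
Then $\psi_k\leq MB_k$ for $N\leq N_0$, the case $N<1$ being trivial. For $N>N_0$, the induction hypothesis gives $\Psi\leq2^rMB_k$, and \eqref{eq:rec} gives $\psi_k\leq MB_k$.

\emph{Part (b).} For $N<2r+2$, use \eqref{eq:input}. For $N>\varepsilon^{1-\delta}$, use (a), since $N^{-r/2}\leq N^{-1-1/(\delta-1)}\leq\varepsilon/N$.

In the remaining range, $\lambda^\delta\leq N^{-2}$ and $(\lambda/\varepsilon)^\delta\leq\varepsilon^\delta\leq\varepsilon/N$. In particular, $\Psi\leq CN^{-2}$ by (a). Apply \eqref{eq:cut} with $\theta=\varepsilon$ and $U=V=1$. Its right-hand side is $O(\varepsilon/N)$. By \eqref{eq:input},
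$$|\phi_{(j-1)d}\,\phi_{k-jd}-e^{-\lambda(k-d)}|\leq\varepsilon(1+N)(\Psi+e^{-N/4})\leq C\varepsilon/N.$$
Finally, $|e^{\lambda d}/\overline{\phi_d}-1|\leq C\varepsilon$ by \eqref{eq:gap}. This proves (b).

\emph{Part (c).} Fix $\varpi\in(2,\delta+1)$. For possibly unbounded $U,V$ that are measurable as in the definition of $\psi_d$,
\begin{equation}\label{eq:interp}
|\EE(UZ_{0,d}V)|\leq3\psi_d^{1-2/\varpi}\|U\|_\varpi\|V\|_\varpi.
\end{equation}
Indeed, if both norms equal one, truncation at level $y$ and H\"older's inequality give the bound $y^2\psi_d+2y^{2-\varpi}$. Take $y=\psi_d^{-1/\varpi}$, or let $y\to\infty$ if $\psi_d=0$.

For $\omega\in\RR$, let $T_j=\sum_{l=1}^je^{\ii\omega l}Z_{0,l}$. Lemma~\ref{lem:max} applies and gives $\|T_j\|_\varpi\leq Cw_k$ for $j\leq k$, where $w_k=(W_k+k)^{1/2}$. Let $d\in\NN$ and $k+d<j\leq2k$. The product $\overline{T_k}(T_j-T_{k+d})$ has the form $UZ_{k,k+d}V$. Here $U$ depends on $(\eta_t)_{t\leq k}$ and $|U|=|T_k|$, while $V$ depends on $(\eta_t)_{t>k+d}$ and $|V|$ is distributed as $|T_{j-k-d}|$. By \eqref{eq:interp} and $|T_{k+d}-T_k|\leq d$,
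$$\|T_j\|_2\leq d+\big(2W_k+C_3\psi_d^{1-2/\varpi}w_k^2\big)^{1/2}.$$
This bound holds trivially for $j\leq k+d$.

By (a), after decreasing $\varepsilon_0$, we can choose $d\leq C/\lambda$ with $C_3\psi_d^{1-2/\varpi}\leq2^{1+\nu}-2$. Then $w_{2k}\leq d+2^{(1+\nu)/2}w_k$. Iterating from $w_d\leq2d$, and using $W_k\leq k^2$ for $k\leq d$, we find $W_k\leq Ck^{1+\nu}/\lambda$ for all $k$, uniformly in $\omega$.

With $\phi_{-j}=\overline{\phi_j}$, the function
$$f(\omega)=\frac{\EE|T_{2k}|^2}{2k}=\sum_{|j|<2k}\Big(1-\frac{|j|}{2k}\Big)\phi_je^{\ii j\omega}$$
is nonnegative and has mean one on $[0,2\pi]$. Parseval's identity gives
$$\frac14\sum_{j=0}^k|\phi_j|^2\leq\frac1{2\pi}\int_0^{2\pi}f(\omega)^2\dd\omega\leq\sup_\omega f(\omega)\leq Ck^\nu/\lambda.\qedhere$$
\end{proof}

\subsection*{Proof of Proposition \ref{prop:sum}}

\emph{Step 1: choice of parameters.} We may assume that $\rho_n$ is below a small constant. There is then a number $\rho$ with $n^{-\gamma/2}\leq\rho\leq C\rho_n$ to which Lemma~\ref{lem:crude} applies. For $\delta>2$, this follows from $v\leq1$ and
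\begin{equation}\label{eq:Llow}
\Lambda_n\geq(\Theta/v)\min\{1,1/\sigma\}\geq c\min\{1,1/\sigma\}.
\end{equation}
For $\delta<2$, it follows from $1\leq K_n\leq\sigma^2\leq n$ and $\Lambda_n\leq C\sigma^{1-\delta}/v=CK_n^{-\gamma/2}$.

Put $\nu=(3/2-\gamma-\gamma/\delta)/5$, which is positive because $\delta\neq2$. Fix an integer $r\geq1+1/\nu$, take $\varepsilon_0\leq1/8$ from Lemma~\ref{lem:amp}, and set
$$T=\frac{\varepsilon_0}{4C_0\rho}\in[1,\sqrt n],\qquad T_*=n^{1/2-\gamma/(4\delta)}\geq n^{1/4}.$$
For $1\leq\tau\leq T$, \eqref{eq:H} shows that Lemma~\ref{lem:amp} applies with $s=\tau/\sigma$, $\lambda=\tau^2/(2n)$ and $\varepsilon=4C_0\rho\tau$. Here $\lambda\leq\varepsilon^2$ because $\rho\geq n^{-1/2}$. With $\varphi(\tau)=\phi_n(\tau/\sigma)$, Esseen's smoothing inequality reads
$$\sup_x|\PP(S_n\leq x\sigma)-\Phi(x)|\leq C\int_0^T|\varphi(\tau)-e^{-\tau^2/2}|\,\frac{\mathrm d\tau}\tau+\frac CT.$$

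\emph{Step 2: frequencies up to $T_*$.} By \eqref{eq:H}, the integral over $(0,1]$ is $O(\rho)$. By Lemma~\ref{lem:amp}(b), the integral over $[1,\min\{T,T_*\}]$ is at most
$$C\int_1^{T_*}\{\rho/\tau+(\tau^2/n)^\delta\}\,\frac{\mathrm d\tau}\tau\leq C(\rho+n^{-\gamma/2})\leq C\rho.$$
Beyond $T_*$, the Gaussian term contributes $O(1/n)$. It remains to bound $\int_{T_*}^T|\varphi(\tau)|\dd\tau/\tau$ when $T>T_*$.

\emph{Step 3: frequencies beyond $T_*$.} As in van der Corput's method, we average over shifts. Let $J=\lceil n/2\rceil$ and
$$Y(\tau)=\frac1J\sum_{j=0}^{J-1}\exp\{\ii\tau(S_{j+n}-S_j)/\sigma\}.$$
By strict stationarity, $\EE Y(\tau)=\varphi(\tau)$. The windows $(j,j+n]$ and $(j',j'+n]$ overlap in at least $n/2$ points.

In $|Y(\tau)|^2$, the overlap cancels. Two blocks of length $|j-j'|$ remain, with opposite signs and at a lag of at least $n/2$. Lemma~\ref{lem:amp}(c) therefore gives
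\begin{equation}\label{eq:diag}
\EE|Y(\tau)|^2\leq\frac2J\sum_{l=0}^{J-1}|\phi_l(\tau/\sigma)|^2+Cn^{-\delta}\leq Cn^\nu T_*^{-2},\qquad T_*\leq\tau\leq T.
\end{equation}
In $Y(\tau)\overline{Y(\tau')}$, the overlap carries the frequency $(\tau-\tau')/\sigma$. The factors to its left and right are admissible as $U$ and $V$ in the definition of $\psi$. Lemma~\ref{lem:amp}(a) gives
\begin{equation}\label{eq:off}
|\EE Y(\tau)\overline{Y(\tau')}|\leq C\{|\tau-\tau'|^{-r}+(|\tau-\tau'|^2/n)^\delta\},\qquad1\leq|\tau-\tau'|\leq T.
\end{equation}

Let $w=n^{1/2-\gamma/(2\delta)-\nu}\leq T_*$, and let $\mathcal I\subset[T_*,T]$ be an interval of length at most $w$. Choose a measurable $\zeta$ with $|\zeta|=1$ and $\zeta\varphi=|\varphi|$. Then
$$\Big(\int_{\mathcal I}|\varphi|\Big)^2\leq\EE\Big|\int_{\mathcal I}\zeta Y\Big|^2\leq\int_{\mathcal I}\int_{\mathcal I}|\EE Y(\tau)\overline{Y(\tau')}|\dd\tau\dd\tau'.$$
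Where $|\tau-\tau'|\leq n^\nu$, use \eqref{eq:diag} and the Cauchy--Schwarz inequality. Elsewhere use \eqref{eq:off}. The double integral is at most
$$C\{wn^{2\nu}T_*^{-2}+wn^{-\nu(r-1)}+w^2(w^2/n)^\delta\}\leq Cw^2n^{-\gamma-2\nu},$$
since $wT_*^2=n^{\gamma+4\nu}$, $n^{-\nu(r-1)}\leq T_*^{-2}$ and $(w^2/n)^\delta=n^{-\gamma-2\delta\nu}$. Covering $[T_*,T]$ by consecutive intervals of length $w$, we obtain
$$\int_{T_*}^T|\varphi(\tau)|\,\frac{\mathrm d\tau}\tau\leq Cn^{-\gamma/2-\nu}(1+\log n)\leq C\rho.$$
This completes the proof.\qed

\begin{rem}
Without Step~3, one obtains the same bound with an extra term $n^{-\delta/(2\delta+1)}$. This term is already of order at most $K_n^{-1/2}$ when $v=O(n^{-1/13})$. To our recollection, a lower bound of this order for strongly mixing sequences is attributed to \citet{Zup}, which we could not consult. Step~3 uses strict stationarity in an essential way, and shows that no bounded strictly stationary sequence with $\delta>2$ and $v>0$ converges so slowly.
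\end{rem}

\section{Proofs of the results in the main text}

\subsection*{Proof of Theorem \ref{thm:main}}

Constants may now also depend on $\ell$ and $\bar R$, and we assume that $\rho_n$ is small. Let $U$ depend on $(I_t,J_t)_{t\leq0}$ and $V$ on $(I_t,J_t)_{t\geq h}$, with $|U|\leq\one_{E_0}+q$ and $|V|\leq\one_{E_h}+q$. By mixing, $|\Cov(U,V)|\leq C\bar\alpha_h$. Since $\PP(E_0)\leq(1+\bar R)q$, we also have
$$|\Cov(U,V)|\leq\EE|UV|+\EE|U|\EE|V|\leq\PP(E_0\cap E_h)+Cq^2.$$
Thus $|\Cov(U,V)|\leq C\kappa_h$. After division by a constant, every sequence
\begin{equation}\label{eq:eta}
\eta_t=\xi_t-z(J_t-q),\qquad|z|\leq1,
\end{equation}
with positive long-run variance therefore satisfies the assumptions of Section~\ref{app:sums}. Put $D=\sum_{t=1}^nJ_t$ and $\Theta=\sum_h\kappa_h$. Then $v$, $\Var(D)/n$ and the long-run variance of $\{J_t\}$ are all at most $C\Theta$.

We first show that
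\begin{equation}\label{eq:g}
g:=q^{-1}\sqrt{\Theta/n}\leq C\rho_n.
\end{equation}
From $\kappa_h\leq C\min\{q,(h+1)^{-\delta}\}$ we get $\Theta\leq Cq^{1-1/\delta}$. Hence $g^{-2}\geq cn\Theta^{(\delta+1)/(\delta-1)}\geq cK_n$. Moreover, for small $c$, the indices with $h+1\leq c\Theta/q$ contribute at most $\Theta/2$ to $\Theta$. It follows that
$$\Lambda_n\geq\frac\Theta{2v}\min\Big\{1,\frac{c\Theta}{q\sqrt{nv}}\Big\}\geq c'\min\{1,g\}.$$
As $\rho_n$ is small, these two bounds prove \eqref{eq:g}.

Now let $|x|\leq c_1/g$ for a small constant $c_1$, and put $z=x\sqrt{v/n}/q$. Then $|z|\leq C|x|g\leq1$. Let $v_x$ be the long-run variance of \eqref{eq:eta}. The square root of a long-run variance is a seminorm, so
$$|\sqrt{v_x}-\sqrt v|\leq C|z|\sqrt\Theta=C|x|g\sqrt v\leq\sqrt v/2.$$
In particular, replacing $v$ by $v_x$ changes $\rho_n$ by a bounded factor. On $\{D>0\}$,
$$q\sqrt{n/v}\,(\widehat R_n-R)\leq x\iff\sum_{t=1}^n\eta_t\leq x\sqrt{nv}.$$
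Chebyshev's inequality gives $\PP(D=0)\leq Cg^2$. By Proposition~\ref{prop:sum}, the probability of the event on the left thus differs from $\Phi(x\sqrt{v/v_x})$ by $O(\rho_n)$. Furthermore,
$$|\Phi(x\sqrt{v/v_x})-\Phi(x)|\leq Cgx^2e^{-cx^2}\leq Cg.$$
This proves the bound for $|x|\leq c_1/g$. It extends to all $x$ by monotonicity, because $\Phi(-c_1/g)\leq Cg$.\qed

\subsection*{Proof of Remark \ref{rem:contains}}

Under the assumptions recalled in Section~\ref{sec:setting}, $q_n/p_n$ has a positive limit. For some $\varepsilon>0$, we have $E_0\subset\bigcup_{i=-1}^\ell\{\|\bm X_i\|_\infty>\varepsilon u_n\}$. Bound $\kappa_h$ by $\bar\alpha_h$ for $h>r_n+\ell$, and by $\PP(E_0\cap E_h)+q_n^2$ otherwise. A union bound reduces the latter to joint exceedance probabilities at lags at most $r_n+2\ell+1$. Those at the boundedly many lags beyond $r_n$ are at most $\alpha_{r_n}+Cp_n^2=o(p_n)$. Condition~(M) therefore gives
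\begin{equation}\label{eq:tail}
\lim_{k\to\infty}\limsup_{n\to\infty}p_n^{-1}\sum_{h\geq k}\kappa_h=0.
\end{equation}
For fixed $h$, $\EE(\xi_0\xi_h)/p_n$ converges by regular variation. Hence $v_n/p_n$ has a finite limit.

If this limit is positive, \eqref{eq:old} gives $K_n\gg n^{2(\delta-2)/\{(\delta-1)(\delta+4)\}}$. Theorem~\ref{thm:main} then gives the normal limit and the stated rate. If it is zero, then $\Var(\sum_{t\leq n}\xi_t)=nv_n+O(1)=o(np_n)$, while $\Var(D)=O(np_n)$ by \eqref{eq:tail}. Thus $\sqrt{np_n}(\widehat R_n-R_n)\to0$ in probability. In both cases, the bias condition allows $R_n$ to be replaced by its limit.\qed

\subsection*{Proof of Corollary \ref{cor:short}}

By \eqref{eq:short} and $\delta\geq4$,
$$\sum_{h\geq0}(h+1)\kappa_h\leq Cq_n+C\sum_{h\geq1}h\min\{h^{-\delta},q_n^2\}\leq C(q_n+q_n^{2-4/\delta})\leq Cq_n.$$
Hence $\Lambda_n\leq Cq_nv_n^{-3/2}n^{-1/2}=O\{(nq_n)^{-1/2}\}$.

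For a max-stable series, the pair $(\|\bm X_0\|_\infty,\|\bm X_h\|_\infty)$ is max-stable with equal Fr\'echet margins. Let $2-\chi_h'\in[1,2]$ be its extremal coefficient. At a level $y$ with $\PP(\|\bm X_0\|_\infty\leq y)=e^{-x}$, the covariance of the two exceedance indicators is
$$e^{-2x}(e^{\chi_h'x}-1)\in[e^{-2x}\chi_h'x,\ \chi_h'x].$$
Taking $x=1$ shows that $\chi_h'\leq e^2\alpha_h$ for $h\geq1$. Now take $y=\varepsilon u_n$, with $\varepsilon$ as in the previous proof, so that $x=O(q_n)$. A union bound gives \eqref{eq:short} with $\chi_h=C\bar\alpha_h$.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Parameters.} If $\bar K_n\not\to\infty$, pass to a subsequence on which $\bar K_n$ is bounded. We distinguish two cases.
\begin{itemize}
\item Case 1: $\delta>2$ or $\bar K_n$ is bounded. Put $m=\lceil\min\{\bar p_n^{-1/(\delta-1)},\sqrt{n\bar p_n}\}\rceil$ and $\lambda=\bar p_n/m^2$.
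\item Case 2: $\delta<2$ and $\bar K_n\to\infty$. Put $m=\lceil\sqrt{n\bar p_n}\rceil$ and $\lambda=m^{-\delta-1}$.
\end{itemize}
In both cases $m\to\infty$, and for large $n$ we have $\lambda m^{\delta+1}\leq C$ and $\lambda m^2\leq\bar p_n<1$. Choose a subsequence $n_j$ of such $n$, and denote the corresponding values of $m$, $\lambda$ and $1/\bar p_n$ by $m_j$, $\lambda_j$ and $u_j$. Take it so sparse that
$$m_{j+1}\geq2m_j,\qquad u_{j+1}>2u_j,\qquad\sum_j\lambda_jm_j\leq\frac12,\qquad\sum_{i>j}\frac1{u_i}\leq\frac{\lambda_j}{n_j}.$$

\emph{The series.} Take distinct $\bm s_+,\bm s_-\in\calS$ and $f_1,f_{-1}\in C_+(\calS)$ with disjoint supports and $f_{\pm1}(\bm s_\pm)=\|f_{\pm1}\|_\infty=1$. Put $f_0=f_1+f_{-1}$ and
$$A=\{\bm x:x_0(\bm s_+)>1\},\qquad A_0=\{\bm x:x_0(\bm s_-)>1\}.$$
All random choices below are independent. For each level $j$, mark each integer with probability $\lambda_j$. A mark at $i$ with no mark of the same level among the preceding $m_j-1$ integers starts a \emph{burst} covering $i,\ldots,i+m_j-1$. Bursts of the same level are disjoint. Each mark has a type $-1$, $0$ or $1$, with probabilities $1/4$, $1/2$ and $1/4$, which its burst inherits. Almost surely, each time is covered by finitely many bursts. It is uncovered with probability $\vartheta\geq1/2$.

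If $t$ is covered, put $\bm X_t=2u_jf_e$, where $j$ is the highest level covering $t$ and $e$ is the type of that burst. Otherwise put $\bm X_t=Z_tf_{e_t}$, where $Z_t$ is standard Pareto. Here $e_t=0$ in Case~1, and $e_t$ is a fair sign in Case~2. The series is stationary, and $R=1$ by symmetry.

The field $\bm X_t$ involves only those marks of level $j$ that lie in $(t-2m_j,t]$. Erasing all marks at times $\leq0$ makes $(\bm X_t)_{t\geq h}$ independent of the original past. It changes this sequence with probability at most
$$\sum_{j:\,2m_j>h}2m_j\lambda_j\leq Ch^{-\delta}.$$
So (P) holds, both for $\bm X_t$ and for the indicators of uncovered times.

The probability that time $0$ lies in a burst of height above $x$ is at most $\sum_{j:\,2u_j>x}(u_jm_j)^{-1}=o(1/x)$. The series is therefore regularly varying with index one, with the exponent measures of the independently thinned sequence $Z_tf_{e_t}$. In particular, $\mu(A)=\mu(A_0)>0$. Both sets are continuity sets by homogeneity.

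\emph{The variance.} Fix $n=n_j$, drop the index $j$, and write $\bar p=1/u$. Clearly $p\asymp q\asymp\bar p$. If $\bm X_t=zf_e$, then $\xi_t=e\one\{z>u\}$. Bursts of lower levels thus contribute zero. Bursts of higher levels contribute at most $\sum_{i>j}\lambda_im_i^2\leq\lambda/n$ to $v$, and they meet $\{1,\ldots,n\}$ with probability at most $2\lambda$. Since types and signs are independent and centered, and $\lambda m\to0$,
\begin{equation}\label{eq:v}
v=v^0+\tfrac12\lambda m^2\{1+o(1)\},
\end{equation}
where $v^0=0$ in Case~1 and $v^0=\vartheta\bar p$ in Case~2. In both cases, $v\asymp\bar p$.

Let $D_0$ count the uncovered $t\in\{1,\ldots,n\}$ with $Z_t>u$. Then $\EE D_0=\vartheta n\bar p$. The $Z_t$ are independent of the bursts, and the indicators of uncovered times have summable covariances, so $\Var(D_0)\leq Cn\bar p$.

\emph{Case 1.} For large $j$, the following four events hold together with probability at least $1/2$: no burst of a higher level meets $\{1,\ldots,n\}$; no burst of level $j$ covers $1$ or $n$; the number $k$ of bursts of level $j$ in $\{1,\ldots,n\}$ is at most $4n\lambda$; and $D_0>0$. These events do not involve the types.

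On their intersection, the denominator of $\widehat R_n$ is positive, and $\sum_{t\leq n}\xi_t$ is $m$ times a sum of $k$ independent types. That sum vanishes with probability $\binom{2k}k4^{-k}\geq c(k+1)^{-1/2}$. As $n\lambda\leq\max\{1,\bar K_n\}$,
$$2\Delta_n\geq\PP(\widehat R_n=1)\geq c\min\{1,\bar K_n^{-1/2}\}.$$
This is the assertion, both for $\delta>2$ and for bounded $\bar K_n$.

\emph{Case 2.} Put $\epsilon=n\lambda\asymp\bar K_n^{-(\delta-1)/2}\to0$ and $\sigma=\sqrt{nv}$. By \eqref{eq:v},
$$m/\sigma\to c_*=\vartheta^{-1/2},\qquad\varsigma^2:=nv^0/\sigma^2=1-\epsilon c_*^2/2+o(\epsilon).$$
Also $m\epsilon=nm^{-\delta}\geq n/m^2\to\infty$, so $1/\sigma=o(\epsilon)$.

Write $\sum_{t\leq n}\xi_t=S'+S''$, where $S'$ comes from uncovered times and $S''$ from bursts. Since $m=o(n)$, bursts at the boundary, bursts of higher levels and two or more marks of level $j$ in $(-2m,n]$ have total probability $o(\epsilon)$. Hence $S''$ takes each of the values $\pm m$ with probability $\epsilon/4+o(\epsilon)$, and the value $0$ with probability $1-\epsilon/2+o(\epsilon)$.

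Let $F(x)=e^{-x^2/2}$, and let $G$ be an independent standard normal variable. Given the bursts and the $Z_t$, the variable $S'$ is a sum of $D_0$ fair signs. By the classical $L^1$ Berry--Esseen bound, its Wasserstein distance from $\sqrt{D_0}\,G$ is at most a constant. Moreover, $\EE|\sqrt{D_0}-\sqrt{\EE D_0}|\leq(\Var D_0/\EE D_0)^{1/2}\leq C$. Therefore
$$\EE F\{(S'+S'')/\sigma\}=\EE F(\varsigma G+S''/\sigma)+O(1/\sigma).$$
Using $F(x)=\EE\cos(xG)$ and expanding to first order in $\epsilon$, we get
$$\EE F\{(S'+S'')/\sigma\}-\EE F(G)=\frac\epsilon2\EE\Big[e^{-G^2/2}\Big\{\cos(c_*G)-1+\frac{c_*^2G^2}2\Big\}\Big]+o(\epsilon).$$
The expectation on the right is strictly positive.

It remains to account for the denominator $D=\sum_{t\leq n}J_t$. Its part from uncovered times has variance $O(n\bar p)$. Its part from bursts has mean $O(\epsilon m)=O(\sigma)$. Thus $\EE|D/(nq)-1|=O(1/\sigma)$. On $\{D>0\}$, the standardized estimator equals $(S'+S'')/\sigma$ divided by $D/(nq)$. We have $0\leq F\leq1$ and $|F(x/y)-F(x)|\leq C|y-1|$ for $x\in\RR$ and $y>0$. Consequently, for large $j$,
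$$\EE F\{q\sqrt{n/v}\,(\widehat R_n-1)\}-\EE F(G)\geq c\epsilon.$$
The left-hand side is at most $2\Delta_n$, because $F$ has total variation two.\qed

\subsection*{Proof of Proposition \ref{prop:t}}

Put $n'=\lfloor n/b\rfloor$. At the threshold $u_n$, replacing $n$ by $n'$ changes $\rho_n$ by a bounded factor. By \eqref{eq:g}, the denominator in each group is $n'q_n\{1+o_P(1)\}$. By Proposition~\ref{prop:sum}, the sum of the $\xi_t$ over each group, divided by $\sqrt{n'v_n}$, is asymptotically standard normal.

From $\rho_n\to0$, $v_n\leq C$ and \eqref{eq:Llow}, we have $nv_n\to\infty$. Deleting the last $\lfloor(nv_n)^{1/4}\rfloor$ terms of each group therefore changes the normalized sums by $o(1)$. By the covariance inequality, the shortened sums are asymptotically independent. The $b$ standardized estimates thus converge jointly to independent standard normal variables, and the continuous mapping theorem completes the proof.\qed

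\end{document}
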